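# How long must a low-loss path be? Faster-than-power divergence of the correlation length in the symmetric binary perceptron at small threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The connected ensemble describes the symmetric binary perceptron through its paths of solutions, and its saddle point suggests that the correlation length of typical paths diverges as a power law. We ask how short the *best* path can be, with no Ansatz on its geometry. We take Gaussian patterns and density $\alpha=\kappa^2\log(1/\kappa)/(B^2+\varepsilon)$, where $B$ is the value of a one-dimensional control problem. Here $\varepsilon$ is small, the threshold $\kappa$ is small depending on $\varepsilon$, and $N\to\infty$. We prove that every single-flip path of solutions that reaches zero overlap takes at least $\frac12\exp(\varepsilon^{-a})N$ flips, and that some such path takes at most $\exp(\varepsilon^{-a'})N$. The exponents $0<a<a'$ are absolute constants and do not match. The lower bound holds because, after coarse-graining, every far-reaching path crosses a region where the Hamming distance is nearly ultrametric.

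## I. Introduction

Local algorithms explore a loss landscape by small moves, so the geometry that matters to them is that of paths. In a rugged landscape this geometry can differ greatly from the equilibrium picture. The symmetric binary perceptron (SBP) [3] is a simple example. Almost all of its solutions are isolated [4], yet efficient algorithms solve it at low density [5,6]. The usual explanation is that algorithms reach rare, well-connected regions [7].

Barbier turned this explanation into a calculation with the *connected ensemble*, which counts paths of solutions. It was first evaluated for Markovian, or *no-memory*, paths [2], and then numerically for general overlap profiles [1]. Paths with memory survive at higher densities, but they pay with a longer correlation length: more flips are needed before the overlap decays. For $\kappa=0.75$, $1$ and $1.25$, this length is fitted in [1] by power laws with exponents between $0.23$ and $0.60$. That paper ends by asking whether atypical connected regions can be exploited. This raises a quantitative question: over all paths, what is the best trade-off between density and correlation length?

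Rigorous work says little about lengths. For $\pm1$ patterns, Abbe, Li and Sly [6] construct a cluster of diameter $N$ at densities of order $\kappa^{10}$, through paths with at most $N^{O(\sqrt{\log N})}$ steps. The density scale $\kappa^2\log(1/\kappa)$ appears in the overlap-gap bound of [8] and in the local-entropy analysis of [9]. Huang, Sellke and Sun [11], building on the branching overlap gap [10], characterize what Lipschitz algorithms achieve in perceptron models, and announce a companion study of the SBP. We know of no earlier lower bound showing that all long paths must be much longer than the distance they cover.

In this paper we prove such a bound for small $\kappa$, together with a construction showing that it has the right form. At distance $\varepsilon$ from a critical density, the optimal correlation length $\ell$ satisfies $\log\log\ell\asymp\log(1/\varepsilon)$. The lower bound applies to every path, however it is found or weighted.

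Several ingredients are borrowed. The control problem is a long-horizon version of the one that Fiedler, Jackson, Lacker and Niles-Weed [12] obtained for online vector balancing. They also found the martingale form of the optimal drift for a softened terminal cost, and used Föllmer's drift [16]. The link between ultrametric trees and algorithmic thresholds is the theme of [10,11]. Our uncrossing of submodular functions follows an idea from graph searching [13], and the bisection step is Gromov's [14]. The construction refines the multiscale correction of [15] and the nested interpolation of [6].

Sec. II gives the definitions and the result. Sec. III derives the lower bound from three statements, which are proved in Apps. A–C. The construction is in App. D.

## II. Definitions and main result

### A. The model

Let $\xi^1,\dots,\xi^M$ be independent $\mathcal N(0,\mathbf I_N)$ patterns, with $M=\lfloor\alpha N\rfloor$. A configuration $\mathbf x\in\{-1,+1\}^N$ is a *solution* if its margins $w^\mu=\xi^\mu\cdot\mathbf x/\sqrt N$ all lie in $[-\kappa,\kappa]$. We write $d$ for the Hamming distance.

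A *path* is a sequence of solutions $\mathbf x^0,\dots,\mathbf x^{k_f}$. Its *steps* are the numbers $d(\mathbf x^k,\mathbf x^{k+1})$, and its *length* is their sum. Its overlaps are $\mathbf Q_{k,k'}=\mathbf x^k\cdot\mathbf x^{k'}/N$. The *optimal correlation length* $\ell$ is the least length, divided by $N$, of a single-flip path with $\mathbf Q_{0,k_f}\le0$. It is infinite if there is no such path.

Throughout, $\|\cdot\|$ is the $L^2$ norm of a random variable, and $C,c$ are positive absolute constants. "With high probability" refers to $N\to\infty$.

### B. The critical density

We label time by the *depth* $\tau$, which runs from $+\infty$ down to $0$. Let $W$ be a white noise, and let $\mathcal F_\tau$ be generated by the noise at depths greater than $\tau$. A *control* is an adapted pair $(X,b)$ with

$$X_\tau=X_{\tau'}+\int_\tau^{\tau'}b_s\,ds+W[\tau,\tau'],\qquad \int_0^{\tau'}\|b_s\|^2ds<\infty\qquad(0\le\tau<\tau').$$

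It is *feasible* if $|X_0|\le1$ almost surely. Define

$$B=\inf_{\text{feasible}}\ \sup_{\tau>0}\|b_\tau\|,\qquad \alpha_\varepsilon(\kappa)=\frac{\kappa^2\log(1/\kappa)}{B^2+\varepsilon}.$$

App. A shows that $0<B<\infty$. The bounds of [12] translate into $0.86<B\le\pi/2$, but we do not use these values.

### C. The result

**Theorem 1.** *Let $a=10^{-6}$ and $a'=3000$. For every sufficiently small $\varepsilon>0$ there is $\kappa_0(\varepsilon)>0$ such that, for each fixed $\kappa<\kappa_0(\varepsilon)$, the following hold with high probability.*

*(i) If $\alpha\ge\alpha_\varepsilon(\kappa)$, every path with steps at most $\varepsilon^6\kappa^2N$ and with $d(\mathbf x^0,\mathbf x^{k_f})\ge\varepsilon^{-2}\kappa^2N$ has length at least $\exp(\varepsilon^{-a})\,d(\mathbf x^0,\mathbf x^{k_f})$.*

*(ii) If $\alpha\le\alpha_\varepsilon(\kappa)$, some single-flip path has $d(\mathbf x^0,\mathbf x^{k_f})\ge(1-\varepsilon)N$ and length at most $\exp(\varepsilon^{-a'})N$.*

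*In particular, at $\alpha=\alpha_\varepsilon(\kappa)$,*
$$\tfrac12\exp(\varepsilon^{-a})\le\ell\le\exp(\varepsilon^{-a'}).$$

We have not optimized the exponents. By monotonicity it suffices to treat $\alpha=\alpha_\varepsilon(\kappa)$. From now on $\varepsilon$ is assumed small enough.

## III. Analysis of the paths

### A. Coarse-graining

Flipping $n_0=\kappa^2N/4$ coordinates chosen in advance changes $w^\mu/\kappa$ by a standard Gaussian. We therefore measure sets of coordinates in units of $n_0$. We group the coordinates by their trajectory along a path and record the contribution of each group to a random margin. The result is the following object.

Put $\sigma=\varepsilon^5$. An *$\varepsilon$-system* consists of:

- finitely many *atoms* $j$, with masses $0<|j|\le\sigma$;
- random variables $Y_j$ and $X_{\rm in}\in[-1,1]$;
- sets of atoms $A_0=\emptyset,A_1,\dots,A_n$, consecutive ones differing by at most one atom.

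For a set of atoms $U$, write $|U|$ for its mass and $Y(U)=\sum_{j\in U}Y_j$, and let
$$f(U)=2\,\mathbb E\,{\rm KL}\Big({\rm Law}\big((Y_j)_{j\in U}\mid X_{\rm in}\big)\ \Big\|\ \bigotimes_{j\in U}\mathcal N(0,|j|)\Big).$$
Let $f_0$ be the same quantity without conditioning on $X_{\rm in}$. We require, for all $U$ and $t$,

$$f(U)\le(B^2+\varepsilon)|U|+1/\varepsilon,\qquad f_0(U)\le(B^2+\varepsilon)|U|+\varepsilon,\tag{1}$$
$$\big\|{\rm dist}\big(X_{\rm in}+Y(A_t),[-1,1]\big)\big\|\le2\varepsilon.\tag{2}$$

The *length* of the system is $\sum_t|A_t\triangle A_{t+1}|$. The system is *wide* if $|A_n|\ge2\varepsilon^{-2}$.

**Lemma 2** (App. B). *Suppose every wide $\varepsilon$-system has length greater than $\Lambda$. If $\kappa$ is small depending on $\varepsilon$ and $\Lambda$, then with high probability every path with steps at most $\sigma n_0/2$ and endpoints at distance at least $2\varepsilon^{-2}n_0$ has length greater than $\Lambda n_0$.*

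By the chain rule, $f(P\cup j)-f(P)$ is twice the mean relative entropy of $Y_j$ given $X_{\rm in}$ and $(Y_i)_{i\in P}$. It is nonnegative, and by convexity it increases with $P$. So $f$ is increasing and supermodular.

Entropy is converted into drift by Föllmer's theorem [16]. If $Y$ has finite relative entropy $H$ with respect to $\mathcal N(0,s)$, then the Brownian bridge from $0$ to $Y$ in time $s$ is, in its own filtration, a Brownian motion plus a drift with $\int\|b\|^2=2H$.

We apply this conditionally. Declare $X_{\rm in}$ and the variables of a set $U$ *known*, and lay other atoms in some order on a time axis, atom $j$ taking time $|j|$. Then
$$Y_j=\int_jb+W(j),\qquad \int_j\|b\|^2=f(P\cup j)-f(P),\tag{3}$$
where $P$ consists of $U$ and the earlier atoms. We call $\int_j\|b\|^2$ the *cost* of $j$. The *process of a set* $S$ starts from $X_{\rm in}+Y(S\cap U)$ and follows only the intervals of $S$. It ends at $X_{\rm in}+Y(S)$.

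### B. The optimal margins

**Proposition 3** (App. A). *There are a continuous decreasing weight $\lambda>0$, with $\int_0^\infty\lambda=1$ and $\lambda(\tau)\le C\tau^{-3/4}$, and a feasible control $(X^*,b^*)$ with $b^*_\tau=\mathsf b(\tau,X^*_\tau)$, such that:*

*(a) $\|b^*_\tau\|=B$ and $\|X^*_\tau\|\le C$. The process $Z=-\lambda b^*$ is a martingale, and $\mathbb E(|Z_\theta|-Z_\theta X^*_\theta)_+\le C\theta^{1/4}$ for small $\theta$.*

*(b) $\mathsf b(\tau,\cdot)$ is odd and Lipschitz, and $\lambda$ is locally Lipschitz, with $0\le-\partial_x\mathsf b\le C(1+\tau^{-2})$ and $-\lambda'/\lambda\le C(1+\tau^{-4})$. For $\tau\ge\tau_0>0$, both $-\partial_x\mathsf b$ and $-\lambda'/\lambda$ exceed a positive constant depending only on $\tau_0$.*

*(c) $\chi(\tau)=\mathbb E|b^*_\tau|$ tends to $0$ as $\tau\to0$.*

We will also use $\lambda(\tau)\le1/\tau$ and the following consequence of (a):
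$$\|b^*_\tau-b^*_{\tau'}\|^2=2B^2\big(1-\lambda(\tau')/\lambda(\tau)\big)\qquad(\tau<\tau').\tag{4}$$

A process whose cost is nearly minimal must follow $b^*$. To state this, let $(X,b)$ be a process on the depths $[0,T]$, with $T\ge2$, in any filtration for which $W$ is a Brownian noise. Let $X^*$ be driven by the same noise, continued independently beyond $T$. Call $X$ *$\theta$-critical* if
$$\|{\rm dist}(X_0,[-1,1])\|\le\theta,\qquad \int_0^\tau\|b\|^2\le B^2\tau+\theta\ \ (\tau\le T),\qquad T\lambda(T)\le\theta^{1/4}.$$

**Lemma 4.** *Let $\theta$ be small and $\lambda_\theta=\min(\lambda,\lambda(\theta))$. If $\|{\rm dist}(X_0,[-1,1])\|$ and $\int_0^\theta\|b\|^2$ are $O(\theta)$, then*
$$\int_0^T\!\lambda_\theta\|b-b^*\|^2\le\int_0^T\!\lambda_\theta(\|b\|^2-B^2)+C\lambda(T)(1+\|X_T\|)+C\theta^{1/4}.\tag{5}$$
*If $X$ is $\theta$-critical, then*
$$\int_0^2\|b-b^*\|^2\le C\theta^{1/4},\qquad \mathbb E|Z_\tau(X_\tau-X^*_\tau)|\le C\theta^{1/8}\quad(\theta\le\tau\le2).\tag{6}$$

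*Proof.* Let $D=X-X^*$. Since $X_\theta=\mathbb E[X_0-\int_0^\theta b\mid\mathcal F_\theta]$, the distance of $X_\theta$ to $[-1,1]$ has norm $O(\theta)$. By (a),
$$\mathbb E(Z_\theta D_\theta)_+\le C\theta^{1/4}+C\theta\lambda(\theta)\le C\theta^{1/4}.$$
For $\tau<\tau'$, the martingale property gives
$$\mathbb E[Z_\tau D_\tau\mid\mathcal F_{\tau'}]=Z_{\tau'}D_{\tau'}+\mathbb E\Big[\int_\tau^{\tau'}Z(b-b^*)\,\Big|\,\mathcal F_{\tau'}\Big].\tag{7}$$
Now integrate $\lambda\|b-b^*\|^2=\lambda(\|b\|^2-B^2)+2\mathbb E[Z(b-b^*)]$ over $[\theta,T]$ and use (7). The interval $[0,\theta]$ contributes $O(\theta\lambda(\theta))$ to each side of (5), which proves (5).

If $X$ is critical, then $\|X_T\|\le CT$, and integration by parts bounds the first term on the right of (5) by $\theta\lambda(\theta)$. This gives the first bound in (6), and also $\int_\theta^T\mathbb E|Z(b-b^*)|\le C\theta^{1/8}$. Applying (7) on $[\theta,\tau]$ gives $\mathbb E(Z_\tau D_\tau)_+\le C\theta^{1/8}$. Applying it on $[\tau,T]$ gives $\mathbb E[Z_\tau D_\tau]\ge-C\theta^{1/8}$. ∎

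### C. The correlation function

The central statement is the following.

**Proposition 5** (App. C). *There is an absolute constant $\rho>0$ with this property. Every wide $\varepsilon$-system has a stretch $A_{t'},\dots,A_t$ with $|A_{t'}\triangle A_t|\ge\rho/2$, any three sets $S_1,S_2,S_3$ of which satisfy*
$$|S_2\triangle S_3|\le\max\big(|S_1\triangle S_2|,\ |S_1\triangle S_3|,\ \rho/10\big)+\varepsilon^{2a}.\tag{8}$$

The mechanism has two parts. A wide path must cross a mountain pass of the entropy, and near a well-chosen pass every solution is built by the optimal control. That control reacts to all earlier noise, so two such solutions cannot share late coordinates unless they also share the early ones. Solutions near the pass therefore branch like the leaves of a tree.

*Proof of Theorem 1(i).* Cut the stretch into consecutive pieces of length between $\rho/20$ and $\rho/10$, the last possibly shorter. By (8) and induction, any run of at most $2^k$ pieces has endpoints within $\rho/10+k\varepsilon^{2a}$. Hence every wide system has length greater than $\Lambda=\exp(c\,\varepsilon^{-2a})$.

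A path as in (i), with endpoints at distance $d$, contains at least $\varepsilon^2d/(6n_0)$ consecutive subpaths whose endpoints are at distance between $2\varepsilon^{-2}n_0$ and $3\varepsilon^{-2}n_0$. By Lemma 2, its length is at least $\varepsilon^2\Lambda d/6\ge\exp(\varepsilon^{-a})d$. ∎

In the connected ensemble, neighbors have overlap $m$. Under the hypotheses of Theorem 1(i), as soon as $1-m\le2\varepsilon^6\kappa^2$, every such path obeys
$$1-\mathbf Q_{k,k'}\le\max\Big(2\kappa^2\varepsilon^{-2},\ e^{-\varepsilon^{-a}}(1-m)|k-k'|\Big).$$
No choice of the multipliers $y_k$ of [1], and no other reweighting, can avoid this bound.

### D. Phase diagram

Fix $\gamma>0$, set $\alpha=\gamma\kappa^2\log(1/\kappa)$, and let $\kappa\to0$ after $N\to\infty$. For $\gamma<B^{-2}$, the length $\ell$ stays bounded, so a bounded number of flips per coordinate suffices on average to decorrelate. As $\gamma\uparrow B^{-2}$, the best such bound diverges faster than every power of $1/(B^{-2}-\gamma)$. For $\gamma\ge B^{-2}$, we have $\ell\to\infty$.

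## IV. Conclusion

For the Gaussian SBP at small threshold, memory helps a path only up to the density $B^{-2}\kappa^2\log(1/\kappa)$ if its correlation length is to stay bounded. The returns also diminish very quickly: a large correlation length $\ell$ brings the density within a relative distance $(\log\ell)^{-\Theta(1)}$ of this limit, and no closer.

This does not contradict the fits of [1], which concern typical paths at $\kappa$ of order one. It shows that a power law cannot describe the best paths when $\kappa$ is small.

Two questions remain open. The first is the true exponent. We would guess a Vogel–Fulcher law, $\log\ell\asymp1/\varepsilon$, but our bounds are far from deciding it. The second is whether the same singularity occurs at fixed $\kappa$, which our order of limits does not address.

## Appendix A: The optimal control

Put $F_b(\tau)=\tau^{-1}\int_0^\tau\|b\|^2$. In this appendix $B^2$ first denotes the relaxed value $\inf\sup_\tau F_b(\tau)$ over feasible controls. Part 4 shows that the minimizer has $\|b^*_\tau\|=B$, so the two definitions agree.

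### 1. Landing and existence

For $\theta\le1$ there is a *landing control* on $[0,\theta]$, started from $0$, with $\|b\|\le C\sqrt\theta$ and $|X_0|\le6\theta^{1/4}$. To build it, use consecutive stages of durations $\theta_j=2^{-j}\theta$, $j\ge1$, with noise increments $G_j$. During stage $j+1$, a constant drift cancels the overshoot of $G_j$ beyond $\pm\theta_j^{1/4}$. The overshoot is at most $|G_j|^5/\theta_j$, so this drift has norm at most $C\sqrt{\theta_j}$. Finally, $\sum_j\theta_j^{1/4}\le6\theta^{1/4}$.

It follows that $B<\infty$: run a stationary Ornstein–Uhlenbeck process down to a small depth, then cancel its value by a constant drift while landing. Also, every control satisfies
$$\|X_\tau\|\ge\sqrt s-\int_\tau^{\tau+s}\|b\|,\tag{A1}$$
and taking $\tau=0$, $s=4$ gives $B\ge1/4$.

The constraints are closed and convex, so weak compactness gives a minimizer $(X^*,b^*)$. After symmetrizing under $W\to-W$, we may assume $\mathbb EX^*_\tau=0$. Let $X^\circ$ be its Brownian rescaling that ends in $[-\frac12,\frac12]$. This control has $F\le4B^2$.

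### 2. The weight

Call a feasible control *tame* if $F_b$ is bounded. In the space of bounded continuous functions on $(0,\infty)$, those that dominate some tame $F_b$ form a convex set. It is disjoint from the open convex set $\{\sup F<B^2\}$. By Hahn–Banach, there is a positive functional $\omega$ with $\omega(1)=1$ and $\omega(F_b)\ge B^2$ for all tame $b$. We test it on two controls.

First, shrink $X^*$ by the factor $1-6\theta^{1/4}$ using Brownian scaling, let it end at depth $\theta$, and then land. This gives $F\le C\theta+(1+C\theta^{1/4})B^2(1-\theta/\tau)_+$. Hence $\omega(\min(1,\theta/\tau))\le C\theta^{1/4}$.

Second, run an Ornstein–Uhlenbeck process with $\|b\|^2=B^2/2$ down to a depth $T\ge1$. Then use the drift $\mathbb E[b^*\mid W|_{[0,T]}]-X_T/T$. This is feasible and gives $F\le B^2+C/T-\frac12B^2(1-T/\tau)_+$. Hence $\omega((1-T/\tau)_+)\le C/T$.

So $\omega$ is tight, and is a probability measure on $(0,\infty)$. Put $\lambda(\tau)=\int_{(\tau,\infty)}\omega(ds)/s$. Then
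$$\omega(F_b)=\int\lambda\|b\|^2,\qquad\int\lambda=1,\qquad\theta\lambda(\theta)\le\int_0^\theta\lambda\le C\theta^{1/4}.$$
Moreover $F_{b^*}=B^2$ on the support of $\omega$. Where $\lambda(\tau)>0$, let $I(\tau)=\int_0^\tau1/\lambda$.

The inequality $\int\lambda\|b\|^2\ge B^2$ extends to every feasible $b$ that agrees with $b^*$ beyond some depth. To see this, assume the integral is finite. On $[0,\theta]$, replace $b_\tau$ by the landing control plus $\mathbb E[\int_0^\theta b\mid\mathcal F_\theta]/(\lambda(\tau)I(\theta))$. The new drift has bounded norm there, and by Cauchy–Schwarz its weighted cost there is at most $2\int_0^\theta\lambda\|b\|^2+C\theta$. The new endpoint is at most $1+6\theta^{1/4}$ in modulus. Mixing in $X^\circ$ with weight $12\theta^{1/4}$ gives a tame control, and we let $\theta\to0$.

### 3. The feedback

Fix $\tau$ with $\lambda(\tau)>0$. Consider the Hilbert space of adapted drifts on $[0,\tau]$ with squared norm $\int\lambda\|b\|^2$. The drifts that are feasible from $X_\tau=x$ form a set $\mathcal K-xe$. Here $\mathcal K$ is nonempty, closed and convex, and $e_s=1/(\lambda(s)I(\tau))$ has squared norm $1/I(\tau)$.

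So the optimizer is unique and Lipschitz in $x$, and half its cost is the even convex function $\Phi(\tau,x)=\frac12{\rm dist}(xe,\mathcal K)^2$. If $y(\tau,x)$ is the mean endpoint of the optimizer, differentiating the squared distance gives
$$u:=\partial_x\Phi=(x-y)/I,\qquad0\le\partial_xu\le1/I.$$
Thus $y(\tau,\cdot)$ is nondecreasing, $1$-Lipschitz and bounded by $1$ in modulus.

By part 2, $b^*$ coincides on $[0,\tau]$ with the optimizer from $X^*_\tau$. Perturbing it by a bounded $\mathcal F_s$-measurable variable times a later deterministic profile of zero integral shows that $Z=-\lambda b^*$ is a martingale. Therefore $y(\tau,X^*_\tau)=X^*_\tau-I(\tau)Z_\tau$, that is, $Z_\tau=u(\tau,X^*_\tau)$. The same argument shows that every optimizer uses the feedback $\mathsf b=-u/\lambda$. This feedback is nonincreasing in $x$, so its flow is nondecreasing and $1$-Lipschitz in the starting point.

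Fix $\tau_0$ with $\lambda(\tau_0)>0$. We claim that, with $c_0>0$ depending on $\tau_0$,
$$c_0/I(\tau)\le\partial_xu(\tau,x)\le1/I(\tau)\qquad(\tau\ge\tau_0,\ \lambda(\tau)>0).\tag{A2}$$
Let $X^x$ be the state at depth $\tau_0/2$ when starting from $x$ at depth $\tau_0$, and let $\tilde y=y(\tau_0/2,\cdot)$. For $h>0$,
$$y(\tau_0,x+h)-y(\tau_0,x)\le\int_0^h\mathbb E\,\tilde y'(X^x+v)\,dv.$$
The set $\{\tilde y'>1/2\}$ has measure at most $4$. The deviation of the process from the noiseless flow has a drift bounded by a constant times that deviation. By Girsanov's theorem, Wiener measure has bounded relative entropy with respect to the law of this deviation, uniformly in $x$. So $X^x$ avoids any given set of measure $4$ with probability bounded below. Hence $y(\tau_0,\cdot)$ is $(1-c_0)$-Lipschitz. The $1$-Lipschitz flow carries this bound to all larger depths, which proves (A2).

### 4. The drift has constant norm

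We have $\|Z_\tau\|^2-\|Z_{\tau+s}\|^2=\mathbb E\,{\rm Var}(u(\tau,X^*_\tau)\mid\mathcal F_{\tau+s})$, and $\mathbb E\,{\rm Var}(X^*_\tau\mid\mathcal F_{\tau+s})=s+o(s)$ locally uniformly. By (A2), $\|Z_\tau\|^2$ is locally Lipschitz and
$$c_0^2/I^2\le-\tfrac{d}{d\tau}\|Z_\tau\|^2\le1/I^2.\tag{A3}$$

Suppose $\lambda$ first vanished at a finite depth $T$. The Brownian martingale $Z$ would vanish there, so $c_0\|X^*_\tau\|\le I(\tau)\|Z_\tau\|\le\sqrt{T-\tau}$. Then $X^*_T=0$, contrary to (A1). So $\lambda>0$ everywhere, and the support of $\omega$ is unbounded.

On a gap of this support, $\lambda$ is constant. By (A3), $\int_0^\tau(\|b^*\|^2-B^2)$ would be strictly concave on the gap. But this function is nonpositive and vanishes at both ends of the gap, which is impossible. Hence there are no gaps, $\|b^*_\tau\|=B$ and $\|Z_\tau\|=B\lambda(\tau)$.

By (A3), $B^2\lambda(\tau)^2\le\int_\tau^\infty I^{-2}\le\lambda(\tau)/I(\tau)$. So $\|X^*_\tau-y(\tau,X^*_\tau)\|=B\lambda I\le1/B$, and $\|X^*_\tau\|\le C$. In the other direction, (A1) gives $\|X^*_\tau\|\ge1/(4B)$, so by (A2) the product $\lambda I$ is bounded below on $[\tau_0,\infty)$. For $\tau\le1$ we have $\lambda I\ge\lambda(1)\tau^2/2$. Inserting these bounds in (A2) and (A3) proves (b).

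### 5. The terminal condition

Landing shows that $0\le\Phi(\theta,x)\le C\theta$ for $|x|\le1-6\theta^{1/4}$. By convexity,
$$(1-6\theta^{1/4})|Z_\theta|\le Z_\theta X^*_\theta+C\theta.\tag{A4}$$
Identity (7), applied to $X^\circ$ on $[\theta,1]$, gives
$$\mathbb E[Z_\theta X^*_\theta]\le\mathbb E[Z_\theta X^\circ_0]+C\le\tfrac12\mathbb E|Z_\theta|+C.$$
With (A4), this yields $\mathbb E|Z_\theta|\le C$ for small $\theta$. Using (A4) again completes (a).

Finally, $u(\theta,\cdot)\to0$ locally uniformly on $(-1,1)$, by convexity. A drift of finite cost leaves each $X^*_\tau$ with a density, so $|X^*_0|<1$ almost surely. Hence $b^*_\theta\to0$ almost surely. It is bounded in $L^2$, which proves (c). ∎

## Appendix B: The coarse-graining

Consider a path that violates Lemma 2. Thin it to at most $2\Lambda/\sigma+1$ steps, each at most $\sigma n_0$. Group the coordinates that move by their trajectory. This gives at most $J=J(\varepsilon,\Lambda)$ nonempty classes $S_j$, each with at most $\sigma n_0$ elements.

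For each pattern, put $G^\mu_j=-(\#S_j)^{-1/2}\sum_{i\in S_j}x^0_i\xi^\mu_i$. Flipping $S_j$ adds $\sqrt{\#S_j/n_0}\,G^\mu_j$ to $w^\mu/\kappa$. Give pattern $\mu$ the *label* obtained by rounding $w^\mu(\mathbf x^0)/\kappa$ to an $\varepsilon$-net of $[-1,1]$ with $q\le2/\varepsilon$ points.

Fix $0<s\le\Lambda+1$. The number of families of at most $J$ disjoint signed sets, of total size at most $sn_0$, has logarithm at most
$$sn_0\log\frac{8eJ}{s\kappa^2}\le\frac M2\Big[(B^2+\varepsilon)s+\frac\varepsilon2\Big]$$
when $\kappa$ is small. For a fixed family, the vectors $G^\mu$ are independent standard Gaussians. Allowing an arbitrary labeling costs a factor $q^M$ compared with independent uniform labels.

Sanov's theorem [17] bounds the probability that an empirical law lies in a closed set by $\exp(-M\inf{\rm KL}+o(M))$, the infimum being over that set. A union bound now gives the following for every fixed $\zeta>0$. With high probability, for all such families and labelings, the empirical law of $(\text{label},G)$ is within Prokhorov distance $\zeta$ of the compact set
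$$\big\{\,2\,{\rm KL}(\,\cdot\,\|\,\text{uniform}\otimes\text{Gaussian})\le(B^2+\varepsilon)s+\varepsilon+2\log q\,\big\}.$$
The same holds without labels, with $q=1$. By a diagonal choice, there are events of probability tending to one on which each of these statements, for rational $s$ and $\zeta$, eventually holds.

Suppose violating paths exist on these events for infinitely many $N$. Pass to a subsequence along which the trajectories are the same, and the masses $|j|=\lim\#S_j/n_0$ and the empirical laws converge. Let $X_{\rm in}$ be the limiting label and $Y_j=\sqrt{|j|}\,G_j$, and discard atoms of zero mass. Then (1) holds. For the sets $A$ coming from the thinned path, $|X_{\rm in}+Y(A)|\le1+\varepsilon$ almost surely.

Refine each step into single-atom moves. This changes $Y(A)$ by a signed sum of mass at most $\sigma$. By the bound on $f_0$ and the variational formula for relative entropy, such a sum has norm at most $C\sqrt\sigma\le\varepsilon$. So (2) holds, and we have a wide system of length at most $\Lambda$, a contradiction. ∎

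## Appendix C: Ultrametricity at the pass

Put $\beta=B^2+2\varepsilon$, $h=1/\varepsilon$ and $g(U)=\beta|U|-f(U)$. The function $g$ is submodular, it satisfies $g(U)\ge\varepsilon|U|-h$, and adding an atom raises it by at most $\beta\sigma$. A *chain* is an increasing sequence of sets that gains at most one atom at a time. Submodularity gives the following rule.

*Uncrossing.* If $V$ minimizes $g$ among the sets between $S$ and $S'$, and $U\subseteq S'$, then
$$g(U\cap V)\le g(U)+g(V)-g(U\cup V)\le g(U).$$

We also fix two constants. By Proposition 3(c), choose $p\in(0,\frac12)$ with $\chi(p)<\chi(1)$. Then choose $\rho\le p/100$ so small that $(B^2+1)\rho\le1/100$ and
$$\Big|\int_p^1\big(\chi(\tau+v)-\chi(\tau)\big)d\tau\Big|\ge c|v|\qquad(|v|\le2\rho).\tag{C1}$$
This is possible because the integral equals $\int_1^{1+v}\chi-\int_p^{p+v}\chi$, and $\chi$ is continuous by (4).

### 1. Choosing the pass

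Let $\delta_0\le1$ be a small constant, fixed in part 2. A chain $U_0=\emptyset,\dots,U_r$ is *admissible* if, whenever $g(U_i)\ge h$, there are $i'>i$ and $\delta\in(0,\delta_0]$ with
$$g(U_i)\le h+\delta^3,\qquad g(U_{i'})\le h-\delta.$$
In words, the chain may slightly exceed the level $h$ only if it later dips much further below it. A set is *covered* if it lies in the last set of an admissible chain.

That last set has $g<h$, so its mass is less than $2\varepsilon^{-2}$. Hence $A_0$ is covered and $A_n$ is not. Let $A=A_t$ be the first set that is not covered. Let $U_0,\dots,U_r$ cover $A_{t-1}$, and put $U^+=U_r\cup A$. Then
$$g(U^+)\le h+\beta\sigma,\qquad g(V)\ge h\quad\text{for }A\subseteq V\subseteq U^+.\tag{C2}$$
Indeed, if a minimizing $V$ had $g(V)<h$, uncrossing would make $U_0\cap V,\dots,U_r\cap V,V$ an admissible chain covering $A$. In particular $|A|\ge h/\beta$.

Let $A_{t'},\dots,A_t$ be the longest stretch ending at $t$ that stays within distance $\rho$ of $A$. Call its sets *nearby*. Its endpoints are at distance at least $\rho-\sigma$. We prove (8) for this stretch.

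### 2. The pass follows the optimal control

Order the atoms of $A$ as they appear in $U_0,\dots,U_r,U^+$, with only $X_{\rm in}$ known. Let $(X,b)$ be the process of $A$. Put
$$H(\tau)=\int_0^\tau\|b\|^2-\beta\tau,\qquad\tau_i=|A\setminus U_i|,\qquad e_i=g(U_i)-h.$$
By (3), submodularity and (C2),
$$H(\tau_i)=g(A\cap U_i)-g(A)\le g(U_i)-g(U_i\cup A)\le e_i.\tag{C3}$$
Each $\tau\le|A|$ has some $\tau_i\in[\tau,\tau+\sigma]$, and then $H(\tau)\le e_i+\beta\sigma$.

If $e_i>0$, the later dip gives $-\beta\tau_i\le H(\tau_{i'})\le-\delta$, so $e_i\le(\beta\tau_i)^3$. Hence $\int_0^\varepsilon\|b\|^2\le C\varepsilon$, and (5) applies with $\theta=\varepsilon$ and $T=|A|$. Let $\nu$ be the measure on $[0,|A|]$ with $\nu([\tau,|A|])=\lambda_\varepsilon(\tau)$. Integration by parts turns (5) into
$$\mathcal E:=\int\lambda_\varepsilon\|b-b^*\|^2+\int H_-\,d\nu+\varepsilon^{1/4}\ \le\ \int H_+\,d\nu+C\varepsilon^{1/4}.\tag{C4}$$

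We claim that if $H(\tau)\le-\delta$ with $0<\delta\le1$, then $\lambda_\varepsilon(\tau)\delta^2\le C\mathcal E$. If $\tau\ge2$ and $H\le-\delta/2$ throughout $[\tau-1,\tau]$, this follows from $\nu([\tau-1,\tau])\ge c\lambda(\tau)$. Otherwise $H(\tau')\ge-\delta/2$ at some depth $\tau'\in[\tau-2,\tau]$, and
$$\frac\delta2\le\int_{\tau'}^\tau(\beta-\|b\|^2)\le4\varepsilon+2B\int_{\tau'}^\tau\|b-b^*\|\le C\sqrt{\mathcal E/\lambda_\varepsilon(\tau)}.$$

Applying the claim to the dip that follows $U_i$ gives
$$e_i\le\min\Big(\delta_0^3,\ \big(C\mathcal E/\lambda_\varepsilon(\tau_i)\big)^{3/2}\Big).\tag{C5}$$
By Proposition 3(b), $\lambda_\varepsilon(\tau+\sigma)\ge\lambda_\varepsilon(\tau)/2$. Changing variables to $l=\lambda_\varepsilon(\tau)$, we obtain
$$\int H_+\,d\nu\le\beta\sigma\lambda(\varepsilon)+\int_0^\infty\min\big(\delta_0^3,(C\mathcal E/l)^{3/2}\big)\,dl\le\varepsilon+3C\delta_0\mathcal E.$$
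The constant $C$ does not depend on $\delta_0$. Choose $\delta_0$ with $3C\delta_0\le1/2$. Then (C4) gives $\mathcal E\le C\varepsilon^{1/4}$.

### 3. A base for nearby sets

Choose $i$ with $\lambda(\tau_i)\in[\frac12\varepsilon^{1/8},\varepsilon^{1/8}]$. Put $T=\tau_i$, $U=U_i$ and $K=U\cup A$. By Proposition 3(b), $T\asymp\log(1/\varepsilon)$. Part 2 gives
$$\int_0^T\big|\|b\|^2-B^2\big|\le C\sqrt T\,\varepsilon^{1/16},\qquad e_i\le C\varepsilon^{3/16}.$$
Let $\theta_1=\varepsilon^{1/20}$. Submodularity and (C3) give $g(K)\le g(U)-H(T)$, so
$$h\le g(K)\le h+\theta_1.$$

From now on $U$ is known, and every time axis begins with the atoms of $A\setminus U$ in the above order. Knowing $U$ can only raise the cost of each of these atoms. Their total cost is $f(K)-f(U)\le\beta T+e_i$. Subtracting the old costs of the atoms outside a given subset, we find that
$$\text{every }S\subseteq A\setminus U\text{ has cost at most }B^2|S|+\theta_1.\tag{C6}$$
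The process of a nearby set has duration within $\rho$ of $T$. It therefore meets the last condition for being $\theta$-critical whenever $\theta\ge\theta_1$.

### 4. There are no deep valleys near the base

Put $\tilde g=g-g(K)$. Call $V$ *$\theta$-accessible* if some chain from $K$ to $V$ keeps $\tilde g\le\theta$. We show that, for $\theta_1\le\theta\le c$,
$$V\text{ is }\theta\text{-accessible}\quad\Longrightarrow\quad\tilde g\ge-2\theta^{1/3}\text{ on all sets between }K\text{ and }V.\tag{C7}$$

Suppose not. By uncrossing, a minimizer between $K$ and $V$ is $\theta$-accessible, through a chain $(V_l)$. By submodularity and (C2), $g(U^+\cup V_l)\le g(V_l)+\beta\sigma$. Append the sets $U^+\cup V_l$ to $U_0,\dots,U_r$. They all have $g\le h+3\theta$, and the last has
$$g\le h+2\theta_1-2\theta^{1/3}\le h-(3\theta)^{1/3}.$$
This is an admissible chain covering $A$, a contradiction.

### 5. Every nearby set can be reached

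Let $\theta_2=\theta_1^{1/10}$. We show that every nearby set lies in a $\theta_2$-accessible set.

Otherwise, going backwards from $A$, let $S$ be the first exception. The set visited just before $S$ lies in the last set of a chain $K=V_0,\dots,V_k$ with $\tilde g\le\theta_2$. As in part 1, uncrossing gives $\tilde g>\theta_2$ on all sets between $K\cup S$ and $V_k\cup S$. By submodularity, $g(V_l\cap(K\cup S))\le g(K\cup S)$ for all $l$.

Continue the time axis with the atoms of $S\setminus K$, in the order of this chain. Each final segment of these atoms then costs at most $\beta$ times its mass. With (C6), the process of $S$ is $2\theta_1$-critical. By (6), the cost of $S\setminus K$ is at least $B^2|S\setminus K|-C\theta_1^{1/8}$. So $\tilde g(K\cup S)\le C\theta_1^{1/8}<\theta_2$, a contradiction.

### 6. A common drift for three sets

Let $S_1,S_2,S_3$ be nearby, and let $V$ be the union of accessible sets containing them. Follow the three chains one after another. By submodularity and (C7), the resulting chain $(V_l)$ keeps
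$$\tilde g\le3\theta_2+4\theta_2^{1/3}\le\theta_3:=5\theta_2^{1/3}.$$
Put $\theta_4=3\theta_3^{1/3}$. A second use of (C7) gives
$$f(V_l\cup S)-f(V_l)\le\beta|S|+\theta_4\qquad(S\subseteq V\setminus V_l).\tag{C8}$$

Call the atoms of $(S_1\cup S_2\cup S_3)\setminus K$ *relevant*, and put $s=\theta_4^{2/3}$. Cut the chain into at most $C/s$ blocks, each of relevant mass at most $s$. For each block in turn, lay its relevant atoms on the time axis and then declare its other atoms known.

On each relevant atom $j$, replace the drift by the constant $\mathbb E[Y_j\mid\text{start of the block}]/|j|$. We check that this changes little.

*Costs.* Twice the relative entropy with respect to a standard Gaussian is at least the squared norm of the mean. So by (C8), any set $S$ of relevant atoms in one block now costs at most $\beta|S|+\theta_4$. The errors sum to at most $C\theta_4/s$.

*Endpoints.* The endpoint of the process of $S_i$ changes by a sum of martingale differences, one for each block. By Cauchy–Schwarz and (C8), its squared norm is at most $|S_i\setminus K|(\beta s+\theta_4)\le Cs$.

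Together with (C6), this shows that the three modified processes $X^1,X^2,X^3$ are $\theta_5$-critical, where $\theta_5=C\theta_4^{1/3}$. On shared atoms they use the same noise and the same drift.

### 7. Rigidity

Put $\eta=\theta_5^{1/20}\asymp\varepsilon^{1/108000}$. Let $X^{*i},b^{*i},Z^i$ be the optimal objects driven by the noise of $S_i$. For a time on the axis, now write $\tau_i$ for its depth in $S_i$, which is the measure of the later intervals of $S_i$. We always have $|\tau_1-\tau_2|\le2\rho$. Call times in $S_1\cap S_2$ *shared*, and times or atoms in $S_1\triangle S_2$ *unshared*. By (6),
$$\int_{\text{shared},\ \tau_1\le3/2}\big\|b^{*1}_{\tau_1}-b^{*2}_{\tau_2}\big\|^2\le C\eta^5.\tag{C9}$$

*Sharing cannot resume.* Let $J$ be a set of times in $S_1\setminus S_2$, of measure $\eta$, with $\tau_1\in[\rho/20,3/2]$. We claim that the shared times after all of $J$ have measure less than $\eta$.

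Let $Z_J$ be the increment of the martingale $Z^1$ accumulated on $J$. By Proposition 3(b), $\|Z_J\|^2\ge c\eta$. It is a stochastic integral over $J$, so it is orthogonal to $b^{*2}$, which does not depend on the noise in $J$. At any later shared time, $\mathbb E[Z_Jb^{*1}_{\tau_1}]=-\|Z_J\|^2/\lambda(\tau_1)$. The integrand in (C9) is therefore at least $c\eta\tau_1^2$ there. Shared times of measure $\eta$ would contribute at least $c\eta^4$, which contradicts (C9). The claim also holds with $S_1$ and $S_2$ exchanged.

*The depths agree.* By the claim, the unshared times with $\tau_1\in[p/2,5/4]$ have measure at most $2\eta$. So on this range $\tau_2=\tau_1+v+O(\eta)$, for some constant $|v|\le2\rho$. By (4), $b^*$ and $\chi$ are $\frac12$-Hölder on $[p/4,2]$. Then (C9) bounds the left side of (C1) by $C\sqrt\eta$. Hence $|v|\le C\sqrt\eta$.

*The deep atoms agree.* Choose a shared time with $\tau_1\in[p,1]$ at which the integrand of (C9) is at most $C\eta^5$. The Hölder bound and the lower bound on $-\partial_x\mathsf b$ give $\|X^{*1}_{\tau_1}-X^{*2}_{\tau_2}\|\le C\eta^{1/4}$.

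On $[p/2,2]$ we have $|Z_\tau|\ge c|X^*_\tau|$, and the laws of $X^*_\tau$ form a compact family without point masses. The second bound in (6) and Markov's inequality therefore give
$$\mathbb P\big(|X^1_{\tau_1}-X^2_{\tau_2}|\le C\eta^{1/4}\big)\ge0.9.$$
No drift has been modified before this time. So $X^1_{\tau_1}-X^2_{\tau_2}$ is a signed sum of the $Y_j$ over the unshared atoms that come earlier or lie in $U$. Let $w\le2\rho$ be their mass. By the bound on $f_0$ and Pinsker's inequality, this sum is within $0.1$ of $\mathcal N(0,w)$ in total variation. Hence $w\le C\sqrt\eta$.

*Conclusion.* We have shown that $|S_1|-|S_2|=O(\sqrt\eta)$, and that the unshared mass before depth $p/2$, including that in $U$, is $O(\sqrt\eta)$. Put $r_{12}=|S_1\triangle S_2|/2$, so that $|S_1\setminus S_2|=r_{12}+O(\sqrt\eta)$.

Starting at depth $p/2$, advance along $S_1$ until a mass $\eta$ of $S_1\setminus S_2$ has been passed, or until depth $\rho/20$ is reached. In the first case sharing cannot resume, so the remaining depth is at most $r_{12}+O(\sqrt\eta)$. In both cases, up to mass $O(\sqrt\eta)$, the set $S_1\setminus S_2$ lies in the final segment of $S_1$ of mass $\max(r_{12},\rho/20)$.

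The same holds for $S_1\setminus S_3$, on the same time axis. With $r=\max(r_{12},r_{13},\rho/20)$, we get $|S_2\cap S_3|\ge|S_1|-r-O(\sqrt\eta)$. The three sets have equal masses up to $O(\sqrt\eta)$, so $|S_2\triangle S_3|\le2r+C\sqrt\eta$. Since $C\sqrt\eta\le\varepsilon^{2a}$, this is (8). ∎

## Appendix D: Constructing a short path

We flip most coordinates once, in a fixed order, and correct the margins by successive levels of temporary flips.

Measure margins in units of $\kappa'=\kappa/(1+\varepsilon^2)$, and in this appendix put $n_0=\kappa'^2N/4$. We must keep all margins within $1+\varepsilon^2$, and we have
$$M/n_0\le2\log(1/\kappa^2)/(B^2+\varepsilon/2).$$
Let $v_i=-(\xi^\mu_i)_\mu/\sqrt{n_0}\in\mathbb R^M$. Flipping a set $S$ in the all-ones configuration gives the margins $-\frac12\sum_iv_i+\sum_{i\in S}v_i$. For $z\in\mathbb R^M$, write $\|z\|_q=(M^{-1}\sum_\mu|z_\mu|^q)^{1/q}$, and $|z|$ for the Euclidean norm.

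### 1. Levels

For each level $1\le j\le\log N$, reserve two *pools* of $p_j=\lfloor\varepsilon N/(4j^2)\rfloor$ coordinates. We will use $O(\log\log N)$ levels. At least $(1-\varepsilon)N$ coordinates remain. Level $0$ flips each of these once, at uniform speed over $t\in[0,1]$. Let $X^j(t)$ be the margins once levels $0,\dots,j$ are in place. Let $L_jn_0$ bound their total number of flips, with $L_0=N/n_0$.

Level $j$ has a size $\Delta_j$ and a resolution $s_j\le L_0$, with $s_j$ nonincreasing. Its grid consists of the times $t_k=k/q_j$, where $q_j$ is the least power of two with $q_j\ge L_{j-1}/s_j$. The grids are nested.

Each grid time receives a *target* $z_k\in\mathbb R^M$, determined by the earlier levels, and a list of $n=\lceil\Delta_jn_0\rceil$ coordinates from pool $k\bmod2$. At time $t_k$, exactly this list is flipped at level $j$. During the cell $[t_k,t_{k+1}]$, it is flipped back while the next list is flipped, both at uniform speed. Thus we may take
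$$L_j\le L_{j-1}(1+5\Delta_j/s_j).\tag{D1}$$

### 2. Choosing a list

Earlier levels depend on a pool only through the mean $\bar v$ of its columns. Let $\zeta$ be an independent copy of $\bar v$. The vectors $v_i'=v_i-\bar v+\zeta$ are independent $\mathcal N(0,\mathbf I/n_0)$ vectors, and they are independent of the earlier levels.

For a target $z$ with direction $\hat z$, take the first $n$ coordinates with $\sqrt{n_0}\,v_i'\cdot\hat z\ge\vartheta$. Here $\vartheta$ is chosen so that a standard Gaussian conditioned to exceed $\vartheta$ has mean $\sqrt{n_0}|z|/n$. If $z=0$, accept every coordinate.

Since $\vartheta$ is at most this mean, a target with $\|z\|_2\le b\Delta_j$ has acceptance probability at least $\kappa^{2b^2/(B^2+\varepsilon/2)+o(1)}$, where $o(1)$ refers to $\kappa\to0$. We need a fraction $n/p_j\le C\Delta_jj^2\kappa^2/\varepsilon$ of the pool. So for small $\kappa$, with high probability all lists can be filled in each of these two cases:

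- $b=B/2$ and $\Delta_jj^2\le\kappa^{-1-o(1)}$;
- $b=B+O(\varepsilon^2)$ and $\Delta_jj^2\le\kappa^{-o(1)}$.

To describe distributions, extend each pool by fictitious independent columns, which are not used on this event. The selected vectors $v_i'$ of a list are then independent given the earlier levels. Each equals $z/n+g_i+\gamma_i\hat z/\sqrt{n_0}$. Here $g_i\sim\mathcal N(0,\mathbf I/n_0)$ is obtained by resampling the component along $\hat z$, and is independent of the earlier levels. The scalars $\gamma_i$ are centered and uniformly subgaussian, because a truncated Gaussian is strongly log-concave. The two lists used in a cell come from different pools.

Let $t$ lie at fraction $\phi$ of a cell $[t_-,t_+]$ of level $j$, with targets $z_\pm$. With high probability, simultaneously for all levels and all flip and grid times,
$$X^j(t)=X^{j-1}(t)+(1-\phi)z_-+\phi z_++G^j(t)+E,\qquad\|E\|_2\le\kappa^{1/4}\sqrt{\Delta_j},\tag{D2}$$
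where $G^j(t)\sim\mathcal N(0,\Delta_j\mathbf I)$ is the sum of the active $g_i$, rescaled to correct for rounding. Moreover
$$X^j(t)=(1-\phi)\big[X^{j-1}(t_-)+z_-\big]+\phi\big[X^{j-1}(t_+)+z_+\big]+R,\tag{D3}$$
with $\|R\|_{16}\le C\sqrt{s_j+\Delta_j}$ and $\|R\|_\infty\le\sqrt{s_j+\Delta_j}\,\log N$.

To check these bounds, note that every earlier level crosses the cell at constant speed. Its mean contribution, including the shifts $\bar v-\zeta$, is therefore affine in $t$. Four kinds of terms remain:

- The $g_i$ contribute a Gaussian vector with independent entries of variance $O(s_j+\Delta_j)$.
- The shifts at level $j$ contribute a Gaussian vector with entry variance $O(\Delta_jn/p_j)\le\Delta_j\kappa^{1-o(1)}$.
- The $\gamma_i$ contribute a vector of Euclidean norm $O(j\sqrt{(s_j+\Delta_j)\log N})$.
- Rounding contributes $N^{-1/2+o(1)}$ to each entry. This is negligible, since we will have $\Delta_j\ge cN^{-3/8}$.

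Gaussian concentration and a union bound over polynomially many times give (D2) and (D3).

### 3. Reducing the margins to order one

With high probability $\|X^0(t)\|_2\le2/\kappa$ for all $t$. Given such a bound $e$, add a level with $\Delta=2e/B$, $s=\Delta^{3/2}$ and $z_k=-X^{j-1}(t_k)$. By (D3), the bound becomes $Ce^{3/4}$.

Repeat while this at least halves $e$. After $O(\log\log(1/\kappa))$ levels, the margins $X^{\rm I}(t)$ satisfy $\|X^{\rm I}(t)\|_2\le C$. These levels have $\sum\Delta/s\le C$.

### 4. Following the optimal control

Put $\theta=\varepsilon^{50}$, $\Delta=\theta^{12}$, $s=\theta^{54}$ and $r=\lceil\varepsilon^{-2}/\Delta\rceil$. We add $r$ levels of size $\Delta$ and resolution $s$, and write $G_i(t)$ for the Gaussian term in (D2) at the $i$-th of them. Let $\tau_i=\theta+(r-i)\Delta$ and $\mathsf b_i(x)=\int_{\tau_i}^{\tau_{i-1}}\mathsf b(\tau,x)\,d\tau$.

Let $\hat X_0$ be a vector of independent copies of $X^*_{\tau_0}$, the same for all $t$. Define entrywise
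$$\hat X_i(t)=\hat X_{i-1}(t)+\mathsf b_i(\hat X_{i-1}(t))+G_i(t),\qquad z_i(t)=\mathsf b_i(\hat X_{i-1}(t))-\frac{X^{\rm I}(t)-\hat X_0}{r}.$$
The $i$-th level uses the targets $z_i(t)$ at its grid times.

For fixed $t$, the entries of $\hat X_i(t)$ are independent Euler schemes for $X^*$. By Proposition 3(b), the map $x\mapsto x+\mathsf b_i(x)$ is $1$-Lipschitz. Each step adds an $L^2$ error of at most $C\theta^{-2}\Delta^{3/2}$, so the total error is at most $C\theta^3$. Also, $X^*_\theta$ is within $B\theta$ of $[-1,1]$ in $L^2$. The law of large numbers gives
$$\|z_i(t)\|_2\le(B+C\varepsilon^2)\Delta,\qquad\|{\rm dist}(\hat X_r(t),[-1,1])\|_2\le C\theta.$$
We need these bounds only on the grids of these levels and of the next one. The number of such times does not depend on $N$.

Within a cell of the $i$-th level, the earlier levels make $O(sn_0)$ flips. So $X^{\rm I}$ and each earlier $G_l$ vary there by at most $C\sqrt s$ in $\|\cdot\|_2$, and $z_i$ varies by at most $Cr\sqrt s$. Summing (D2) shows that the new margins equal $\hat X_r(t)$ up to an error $Cr^2\sqrt s+r\kappa^{1/4}\le C\theta$. They are therefore within $C\theta$ of the cube $[-1,1]^M$ at the next grid times. These levels have $\sum\Delta/s\le\theta^{-55}$.

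### 5. Satisfying every constraint

Suppose the margins at the next grid times are within $e\le C\theta$ of $[-w,w]^M$ in $\|\cdot\|_2$. Add a level with $\Delta=e/B$ and $s=\min(\theta^{54},\sqrt\Delta)$, whose targets move these margins to the nearest point of that cube.

By (D3) and convexity, the new margins are at all times a point of the cube plus a remainder with $\|R\|_{16}\le Ce^{1/4}$. Put $w'=w+e^{1/24}$. Since $(|x|-u)_+\le x^8/u^7$, their distance to $[-w',w']^M$ is at most $Ce^{2-7/24}\le e^{3/2}$.

Iterate with $(e,w)\to(e^{3/2},w')$, and stop after adding the first level with $e\le N^{-1/4}$. At that level $\|R\|_\infty\to0$. So at all times every margin is at most $1+C\theta^{1/24}+o(1)\le1+\varepsilon^2/2$ in modulus. Flips scheduled at the same instant can be made one at a time, at a further cost of $N^{-1/2+o(1)}$. These levels have $\sum\Delta/s\le C\theta^{-54}$.

We have built a single-flip path of solutions whose endpoints differ in at least $(1-\varepsilon)N$ coordinates. By (D1), its length is at most $N\exp(C\theta^{-55})\le N\exp(\varepsilon^{-3000})$. This proves Theorem 1(ii). ∎
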